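# The oracle complexity of complementarity problems over symmetric cones with the uniform Cartesian P-property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complementarity problems over a symmetric cone with $m$ simple factors, for Lipschitz maps with the uniform Cartesian $P$-property and condition number at most $\kappa$. For every fixed cone, the number of oracle calls needed to locate the solution of a normalized problem within $1/\kappa$ is $\Theta((\log\kappa)^m)$ as $\kappa\to\infty$. More precisely, if $\log\kappa\ge Cm^3\log(m+1)$, then at least $(c\log\kappa/m^2)^m$ calls are necessary. This holds for randomized algorithms, for $C^\infty$ maps, and for any local oracle, including one that supplies derivatives or H-differentials. In particular, nonlinear complementarity problems in $R^n$ with uniform $P$-functions can require $n^n$ calls when $\log\kappa$ is polynomial in $n$. We also reduce the Sink-of-Verifiable-Line problem to this class, using piecewise affine maps computable in polynomial time. Both lower bounds rest on a linear change of variables that turns a map which is monotone along one elimination order into a uniform $P$-function.

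*Keywords:* Generalized complementarity problems; Symmetric cone; Cartesian $P$-property; H-differentiability; Merit function; Oracle complexity

## 1. Introduction

Let $J$ be an $n$-dimensional Euclidean Jordan algebra with symmetric cone $K$. Given continuous maps $f,g:J\to J$, the problem GSCCP$(f,g)$ asks for $x\in J$ with

$$f(x)\in K,\quad g(x)\in K,\quad \langle f(x),g(x)\rangle=0. \tag{1.1}$$

Write $J=J_1\times\cdots\times J_m$ and $K=K_1\times\cdots\times K_m$, where $J_\nu$ is simple and has dimension $n_\nu$. The pair $(f,g)$ has the relatively uniform Cartesian $P$-property with modulus $\alpha>0$ if

$$\max_{1\le\nu\le m}\langle f_\nu(x)-f_\nu(y),\,g_\nu(x)-g_\nu(y)\rangle\ge\alpha\|x-y\|^2\quad\text{for all }x,y. \tag{1.2}$$

When $g$ is the identity, this is the uniform Cartesian $P$-property of $f$, see Refs. [3,4]. It is then strong monotonicity if $m=1$, and the classical uniform $P$-property if $K=R^n_+$.

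Tang and Ma [1] used properties of this kind, together with the H-differentials of Ref. [5], to give conditions under which stationary points of a merit function solve (1.1). The purpose of such results is to solve the problem from local information about the maps. This raises the question of how much local information is needed. For $m=1$ and $g$ the identity, cutting plane methods use a number of evaluations polynomial in the dimension and in the logarithms of the condition number and the inverse accuracy, see Ref. [6]. Does the Cartesian $P$-property give the same guarantee?

Neighbouring problems behave in different ways. Contractions in the maximum norm need only polynomially many queries [7]. For order-preserving maps of a grid with side $N$ and dimension $k$, the optimal exponent of $\log N$ is $\Theta(\log k)$ [8]. General Brouwer fixed points need exponentially many queries [9]. For unique sink orientations of cubes, the combinatorial abstraction of $P$-matrix problems, the almost quadratic lower bound of Ref. [10] has recently been made superpolynomial [11]. We know of no published exponential lower bound for $P$-functions.

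In this paper, we answer the question negatively and determine the exact exponent. Take $g$ to be the identity, and let $N(K,\kappa)$ be the number of local oracle calls needed to reach accuracy $1/\kappa$ on normalized problems of condition number at most $\kappa$ (Definition 2.2). We prove that, for absolute constants $c,C>0$ and $\log\kappa\ge Cm^3\log(m+1)$,

$$\left(\frac{c\log\kappa}{m^2}\right)^{m}\le N(K,\kappa)\le\prod_{\nu=1}^m\big(Cmn_\nu\log\kappa\big). \tag{1.3}$$

Thus the exponent is the number of simple factors of the cone, whatever their dimensions and ranks. The lower bound is the main result. It applies to every method for GSCCP$(f,g)$ under (1.2), because such a method must handle the identity $g$. We also show that, under a cryptographic assumption, the problem remains hard when the map is given by an explicit program.

The $P$-property is a strong constraint on a hard instance, since it concerns all principal subsystems at once. We show that it suffices to control one nested chain of subsystems. A fixed linear change of variables then takes care of all the others.

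Section 2 fixes the model. Section 3 gives the change of variables. Sections 4 and 5 prove the two sides of (1.3). Section 6 treats explicitly given maps, and Section 7 records the limits of the results.

Throughout, $\|\cdot\|$ is the Euclidean norm, $|\cdot|_\infty$ is the maximum norm, and $\log$ has base 2. The projection onto the relevant cone is $[\cdot]_+$. For a vector $u$, the symbols $u_{<j}$, $u_{\ge j}$ and $u_{>j}$ denote the indicated subvectors, and an empty subvector has norm zero.

## 2. Preliminaries

We use only that each $K_\nu$ is a closed convex self-dual cone with nonempty interior, see Ref. [2]. We write SCCP$(F)$ for (1.1) with $f=F$ and $g$ the identity.

**Definition 2.1.** For $\kappa\ge2$, the class $\mathcal P(K,\kappa)$ consists of the $\kappa$-Lipschitz maps $F:J\to J$ with $\|F(0)\|\le\kappa$ and

$$\max_\nu\langle x_\nu-y_\nu,\,F_\nu(x)-F_\nu(y)\rangle\ge\|x-y\|^2\quad\text{for all }x,y. \tag{2.1}$$

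For such a map, SCCP$(F)$ has a unique solution $x^*$, see Ref. [4] or Section 5. Applying (2.1) to $x^*$ and $0$ gives $\|x^*\|\le\kappa$.

**Definition 2.2.** A call to the *local oracle* at $x\in J$ returns the germ of $F$ at $x$. The number $N(K,\kappa)$ is the least $Q$ with the following property. Some randomized algorithm makes at most $Q$ calls and, for every $F\in\mathcal P(K,\kappa)$, outputs with probability at least $1/2$ a point within distance $1/\kappa$ of $x^*$. Computation between calls is unrestricted, apart from measurability.

The germ determines the value, all existing derivatives, the Bouligand and Clarke generalized Jacobians, and the collection of all H-differentials at $x$.

The following error bound is standard.

**Lemma 2.3.** *Let $F$ be $L$-Lipschitz with the uniform Cartesian $P$-property of modulus $\alpha$, and let $x^*$ solve SCCP$(F)$. Then the natural residual $r(x)=x-[x-F(x)]_+$ satisfies*

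$$\frac{\|r(x)\|}{2+L}\le\|x-x^*\|\le\frac{1+L}{\alpha}\|r(x)\|.$$

**Proof.** The first inequality holds because $r(x^*)=0$ and the projection is nonexpansive. Put $a=x-x^*$ and $b=F(x)-F(x^*)$. The vectors $x_\nu-r_\nu(x)$ and $F_\nu(x)-r_\nu(x)$ lie in $K_\nu$ and are orthogonal. Hence $\langle a_\nu-r_\nu(x),b_\nu-r_\nu(x)\rangle\le0$. So $\langle a_\nu,b_\nu\rangle\le(1+L)\|r(x)\|\|a\|$ for each $\nu$, which gives the second inequality. $\square$

**Theorem 2.4** (Grünbaum [15]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

## 3. From graded maps to uniform P-functions

**Definition 3.1.** Let $\Lambda\ge1$. A map $k:R^m\to R^m$ is *$\Lambda$-graded* if

$$k_j(u)=\varphi_j\big(u_j;\,k_{<j}(u),\,u_{>j}\big),\qquad j=1,\dots,m,$$

where all difference quotients of $\varphi_j(\cdot\,;p,v)$ lie in $[1,\Lambda]$, and

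$$|\varphi_j(t;p,v)-\varphi_j(t;p',v')|\le\Lambda\big(|p-p'|_\infty+|v-v'|_\infty\big).$$

This is a nonsmooth condition on the *leading* principal minors, in the spirit of the ratio condition of Ref. [13]. A discrete condition involving one order of the coordinates appears in the one-permutation contractions of Ref. [12]. A graded map need not be a $P$-function. For example, $k_2$ may decrease in $u_2$.

We combine a geometric diagonal scaling, a device used for matrices by Fisher and Fuller [14], with a Vandermonde matrix. Put

$$W=(m+1)^m,\qquad \sigma=\frac1{8mW^4},\qquad \eta=\frac{\sigma}{\Lambda}, \tag{3.1}$$

$$D=\operatorname{diag}(\eta,\eta^2,\dots,\eta^m),\qquad V=(\nu^{\,i-1})_{\nu,i=1}^m .$$

For $I\subset\{1,\dots,m\}$, let $V_I$ be the submatrix of $V$ with rows $I$ and the first $|I|$ columns.

**Lemma 3.2.** *Each $V_I$ is invertible. All absolute row and column sums of $V$ and of $V_I^{-1}$ are at most $W$.*

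**Proof.** The entries of $V$ are at most $m^{m-1}$. The columns of $V_I^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{\mu\in I\setminus\{\nu\}}(t-\mu)/(\nu-\mu)$. These coefficients are at most $(m+1)^{m-1}$ in absolute value. $\square$

**Theorem 3.3.** *If $k$ is $\Lambda$-graded, then*

$$G(s)=VD\,k(DV^Ts)$$

*is a uniform $P$-function with modulus $\alpha=\sigma\eta^{2m}/(3mW^2)$ and Lipschitz constant $L=mW^2$.*

**Proof.** Fix $s\ne s'$. Put $\Delta s=s-s'$, $\Delta G=G(s)-G(s')$ and

$$\xi=V^T\Delta s,\qquad \zeta=V^{-1}\Delta G,\qquad X=|\xi|_\infty,\qquad Z=|\zeta|_\infty .$$

The corresponding increments of the argument and of the value of $k$ are $a_j=\eta^j\xi_j$ and $b_j=\eta^{-j}\zeta_j$. By Definition 3.1 there are $d_j\in[1,\Lambda]$ with $|b_j-d_ja_j|\le\Lambda(|b_{<j}|_\infty+|a_{>j}|_\infty)$. Multiplying by $\eta^j$ gives

$$|\zeta_j-d_j\eta^{2j}\xi_j|\le\sigma\,(Z+\eta^{2j}X). \tag{3.2}$$

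Use (3.2) at an index with $|\xi_j|=X$, and then at an index with $|\zeta_j|=Z$. Since $\sigma\le1/3$, we obtain

$$\eta^{2m}X/3\le Z\le X. \tag{3.3}$$

Set $\hat\xi=\xi/X$, $\hat\zeta=\zeta/Z$, $x=\Delta s/X$ and $y=\Delta G/Z$. Then $V^Tx=\hat\xi$ and $y=V\hat\zeta$. With $\tau_j=d_j\eta^{2j}X/Z$, we have

$$|\hat\zeta_j-\tau_j\hat\xi_j|\le\sigma(1+\tau_j),\qquad \tau_{j+1}\le\sigma^2\tau_j . \tag{3.4}$$

*Step 1: the sum of the products $x_\nu y_\nu$ is almost nonnegative.* If $\hat\xi_j\hat\zeta_j<0$, then (3.4) reads $|\hat\zeta_j|+\tau_j|\hat\xi_j|\le\sigma(1+\tau_j)$. So one of the two factors is at most $\sigma$ in absolute value. Therefore

$$\sum_\nu x_\nu y_\nu=\sum_j\hat\xi_j\hat\zeta_j\ge-m\sigma. \tag{3.5}$$

*Step 2: one product is large in absolute value.* Let $j$ be the least index with $\tau_j<1/\sigma$, or $j=m$ if there is none. Then $\tau_i\ge1/\sigma$ for $i<j$ and $\tau_i<\sigma$ for $i>j$. By (3.4),

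$$|\hat\xi_{<j}|_\infty\le3\sigma,\qquad|\hat\zeta_{>j}|_\infty\le3\sigma .$$

Order the entries of $x$ by decreasing absolute value. Let $I$ index the first $j$ of them and $I'$ the first $j-1$, and put $\gamma=\min_{\nu\in I}|x_\nu|$. Entries outside $I'$ have absolute value at most $\gamma$. Solving the first $j-1$ equations of $V^Tx=\hat\xi$ for $x_{I'}$, we get $|x|_\infty\le W(3\sigma+W\gamma)$ from Lemma 3.2. Since $1\le W|x|_\infty$ and $3\sigma W^2\le1/2$, it follows that

$$\gamma\ge\frac1{2W^3}.$$

Next, $|\hat\zeta_{\le j}|_\infty=1$. Solving the equations of $y=V\hat\zeta$ indexed by $I$ for $\hat\zeta_{\le j}$ gives $1\le W(|y_I|_\infty+3\sigma W)$. Hence $|y_I|_\infty\ge1/(2W)$. So some $\nu\in I$ satisfies

$$|x_\nu y_\nu|\ge\frac1{4W^4}=2m\sigma .$$

*Step 3: one product is positive.* If the product found in Step 2 is negative, then by (3.5) the remaining products have sum at least $m\sigma$. In either case $\max_\nu x_\nu y_\nu\ge\sigma$. By (3.3) and $\|\Delta s\|^2\le mW^2X^2$,

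$$\max_\nu\Delta s_\nu\Delta G_\nu\ge\sigma XZ\ge\alpha\|\Delta s\|^2 .$$

Finally, $\|\Delta G\|\le\sqrt m\,WZ\le\sqrt m\,WX\le L\|\Delta s\|$. $\square$

We now pass to an arbitrary symmetric cone.

**Corollary 3.4.** *Let $\kappa\ge\eta^{-(2m+4)}$. There are linear maps $A:R^m\to J$, $B:J\to J$ and an affine map $T:J\to R^m$, depending only on $K$ and $\Lambda$, with the following property. If $k$ is $\Lambda$-graded and has a zero $u^*$ with $|u^*|_\infty\le\Lambda$, then*

$$F(x)=A\,k(Tx)+Bx$$

*belongs to $\mathcal P(K,\kappa)$, and the solution $x^*$ of SCCP$(F)$ satisfies*

$$\|x-x^*\|\le1/\kappa\ \Longrightarrow\ |Tx-u^*|_\infty\le1/4. \tag{3.6}$$

*If $K=R^m_+$ and $\Lambda$ is an integer, then $A,B,T$ are rational and computable in time polynomial in $m$ and $\log\Lambda$.*

**Proof.** Choose unit vectors $e_\nu\in K_\nu$ and define the isometry $Et=(t_1e_1,\dots,t_me_m)$. Write $x^\perp=x-EE^Tx$. Put $\beta_0=W\Lambda\eta^{-m}$ and $s(t)=\beta_0(2mt-\mathbf 1)$, where $\mathbf 1=(1,\dots,1)^T$. The map $\tilde G(t)=G(s(t))/(2m\beta_0)$ has the same constants $\alpha,L$ as $G$. Define

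$$F(x)=\frac2\alpha\Big(E\tilde G(E^Tx)+2mL\,x^\perp\Big),\qquad Tx=DV^Ts(E^Tx).$$

This has the required form. The two summands are orthogonal, so $F$ has Lipschitz constant

$$4mL/\alpha=12m^3W^4\sigma^{-1}\eta^{-2m}\le\sigma^{-4}\eta^{-2m}\le\kappa .$$

For an increment $\Delta x$ with $\Delta t=E^T\Delta x$,

$$\tfrac\alpha2\langle\Delta x_\nu,\Delta F_\nu\rangle=\Delta t_\nu\Delta\tilde G_\nu+2mL\|\Delta x^\perp_\nu\|^2 .$$

If $\|\Delta t\|\ge\|\Delta x^\perp\|$, Theorem 3.3 gives an index for which the right side is at least $\alpha\|\Delta x\|^2/2$. Otherwise choose $\nu$ with $\|\Delta x_\nu^\perp\|^2\ge\|\Delta x^\perp\|^2/m$. The right side is then at least $2L\|\Delta x^\perp\|^2-L\|\Delta t\|^2\ge L\|\Delta x\|^2/2$. As $L\ge\alpha$, (2.1) follows.

The zero $V^{-T}D^{-1}u^*$ of $G$ has maximum norm at most $\beta_0$. It therefore equals $s(t^*)$ for some $t^*\in[0,1/m]^m$. The point $x^*=Et^*$ lies in $K$ and satisfies $F(x^*)=0$ and $\|x^*\|\le1$. So it solves SCCP$(F)$, and $\|F(0)\|\le\kappa$. Moreover,

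$$|Tx-u^*|_\infty\le2m\beta_0W\|x-x^*\|\le\tfrac14\eta^{-m-1}\|x-x^*\|,$$

which gives (3.6). The last assertion follows from the formulas. $\square$

## 4. The lower bound

We construct a random graded map in which the $j$th equation hides a threshold. A query says nothing about that threshold unless it nearly solves the preceding equations. Those equations in turn change rapidly with $u_j,\dots,u_m$, so they must be solved again for each useful comparison.

### 4.1. The random instance

Fix an integer $b\ge m\log(m+1)$ and set

$$Q=b^m,\qquad M=2^{m+5}m\,3^b,\qquad h_j=(32mMQ)^{j-m},\qquad \rho_j=\frac{h_j}{8mM}.$$

Note that $\rho_{j+1}=4Qh_j$. Choose $C^\infty$ functions $\psi,\beta,\chi$ on $R$, with first derivatives bounded by 3, such that:

- $\psi\ge0$ is supported in $[-3/4,3/4]$, and $\sum_{s\in\mathbb Z}\psi(t-s)=1$;
- $0\le\beta\le1$, with $\beta(t)=1$ for $|t|\le1/2$ and $\beta(t)=0$ for $|t|\ge1$;
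- $\chi$ is odd and nondecreasing, with $\chi(t)=1$ for $t\ge1$.

For $1\le j\le m$ and $s\in\mathbb Z^{m-j}$, let the numbers $\omega_{j,s}$ be independent and uniform on $[0,M]$. We call $\omega_{j,s}$ the *key* of level $j$ located at $h_js$. Define

$$\theta_j(v)=\sum_{s\in\mathbb Z^{m-j}}\omega_{j,s}\prod_{i=1}^{m-j}\psi(v_i/h_j-s_i),\qquad v\in R^{m-j}.$$

In particular, $\theta_m$ is a single key. Each $\theta_j$ takes values in $[0,M]$ and is $(6mM/h_j)$-Lipschitz in the maximum norm. Its germ at $v$ is determined by the keys located within distance $h_j$ of $v$. All distances in this section are in the maximum norm.

Define recursively

$$k_j(u)=u_j+2M\,\Gamma_j(k_{<j}(u))\,\chi\big(u_j-\theta_j(u_{>j})\big),\qquad \Gamma_j(p)=\prod_{i<j}\beta(2^jp_i). \tag{4.1}$$

**Lemma 4.1.** *For every choice of keys, the following hold.*

(i) *The map $k$ is $C^\infty$ and $\Lambda$-graded with $\Lambda=36m2^mM^2/h_1$.*

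(ii) *It has a zero $u^*$ with $|u_j^*-\theta_j(u^*_{>j})|<1$ for all $j$. In particular, $|u^*|_\infty\le\Lambda$.*

(iii) *If $|u_j-\theta_j(u_{>j})|>1$, then the germ of $k$ at $u$ is determined by the sign of $u_j-\theta_j(u_{>j})$ and the germs of $\theta_i$ at $u_{>i}$ for $i<j$.*

**Proof.** (i) Take $\varphi_j(t;p,v)=t+2M\Gamma_j(p)\chi(t-\theta_j(v))$. Its derivative in $t$ lies in $[1,1+6M]$. Its Lipschitz constants in $p$ and $v$ are at most $6mM2^m$ and $36mM^2/h_j$.

(ii) The function $\varphi_j(\cdot\,;0,v)$ is negative at $\theta_j(v)-1$ and positive at $\theta_j(v)+1$. Choose $u_m^*,\dots,u_1^*$ in this order so that $\varphi_j(u_j^*;0,u^*_{>j})=0$. Then $k_j(u^*)=0$ by induction on $j$.

(iii) The strict inequality and its sign persist in a neighbourhood of $u$. Suppose that $\Gamma_l(k_{<l})\ne0$ at a point of this neighbourhood for some $l>j$. Then $|k_i|<2^{-l}$ there for all $i\le j$, so $\Gamma_j(k_{<j})=1$. By (4.1) and $0\le\theta_j\le M$, this forces $|k_j|\ge M$, a contradiction.

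Hence, near $u$, the component $k_l$ is the $l$th coordinate function for every $l>j$. The factor $\chi$ in $k_j$ equals the given sign, and $k_1,\dots,k_{j-1}$ involve only $\theta_1,\dots,\theta_{j-1}$. $\square$

### 4.2. Simulation of the oracle

A *test of level $j$ at $u$* has answer $+$ if $u_j-\theta_j(u_{>j})>2$, and answer $-$ if $u_j-\theta_j(u_{>j})<-2$. Otherwise it is a *hit*.

Consider an algorithm that requests at most $Q$ germs of $k$. We answer its $t$th query $u$ by treating the levels $j=1,\dots,m$ in order. At each level we use the first rule that applies.

**(a)** If an earlier hit of level $j$ occurred at $u'$ with $|u_{>j}-u'_{>j}|_\infty\le2th_j$, read the keys of level $j$ within distance $h_j$ of $u_{>j}$ and pass to the next level.

**(b)** If an earlier test of level $j$ at $u'$ had answer $+$ or $-$, and $|u_{\ge j}-u'_{\ge j}|_\infty\le\rho_j$, stop with that sign.

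**(c)** Otherwise make a test of level $j$ at $u$. If the answer is $+$ or $-$, stop with that sign. If it is a hit, read the keys of level $j$ within distance $h_j$ of $u_{>j}$ and pass to the next level.

This procedure determines the germ of $k$ at $u$. Indeed, the germ of $\theta_j$ is known at every level that is passed. Since $\rho_j(1+6mM/h_j)<1$, stopping at level $j$ guarantees $|u_j-\theta_j(u_{>j})|>1$ with the reported sign. Lemma 4.1(iii) then applies.

When the algorithm outputs a point, we make one further test of level $m$ at that point, unless a hit of level $m$ has already occurred. Let $N_j$ and $R_j$ be the total numbers of tests and hits of level $j$. Let $R_0$ be the number of queries.

**Lemma 4.2.** *For $1\le j\le m$, we have $N_j\le R_{j-1}+1$.*

**Proof.** Discard the possible final test. Each query causes at most one test of level 1, which settles $j=1$.

If a test of level $j+1$ is made at $u$, then level $j$ was passed. So there is a hit of level $j$ at some $u'$ with $|u_{>j}-u'_{>j}|_\infty\le2Qh_j$. Assign the test to such a hit.

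Suppose that two tests of level $j+1$ were assigned to the same hit. Their points differ by at most $4Qh_j=\rho_{j+1}\le h_{j+1}$ in the coordinates $j+1,\dots,m$. If the earlier test was a hit, rule (a) prevents the later test. Otherwise rule (a) or (b) prevents it. So the assignment is injective. $\square$

**Lemma 4.3.** *With probability at least $3/4$, we have $N_j\ge bR_j+1$ for every $j\in\{1,\dots,m\}$ with $R_j\ge1$.*

**Proof.** Fix $j$. We first show that, when a test of level $j$ is made at $u$, no key with positive weight in $\theta_j(u_{>j})$ has been read. For $j=m$ this holds because no hit of level $m$ has occurred.

Let $j<m$, and let the test belong to query $t$. Every key of level $j$ read earlier is within distance $(2t-1)h_j$ of $u'_{>j}$ for some earlier hit $u'$ of that level. Since rule (a) failed, $u_{>j}$ is at distance greater than $2th_j$ from all these points. So the keys already read are at distance greater than $h_j$ from $u_{>j}$, as claimed.

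Condition on the random choices of the algorithm and on the keys of all other levels. Fix a finite word $w$ in the alphabet $\{+,-,\text{hit}\}$ containing $R$ hits. Consider a modified run in which the tests of level $j$ are answered according to $w$, without inspecting any key. Keys are still read as prescribed by (a) and (c), and germs are formed by the same formulas. The modified run ends when $w$ is exhausted or when it cannot continue.

In this run, the history depends on the keys of level $j$ only through those already read. At a test labelled as a hit, all keys with positive weight are unread, and one of them has weight at least $2^{-m}$. Hence the conditional probability of the event $|u_j-\theta_j(u_{>j})|\le2$ is at most

$$p=2^{m+2}/M .$$

The keys read immediately afterwards decide this event. By successive conditioning, all $R$ such events occur with probability at most $p^R$.

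If the true answers of level $j$ begin with $w$, then the true and modified runs agree up to that point and all $R$ events occur. So the true answers begin with $w$ with probability at most $p^R$.

If $R_j=R\ge1$ and $N_j\le bR$, the true answers begin with a word of length at most $bR$ that ends in its $R$th hit. These words form a prefix-free set, so there are at most $3^{bR}$ of them. The probability of failure at level $j$ is therefore at most

$$\sum_{R\ge1}(3^bp)^R=\sum_{R\ge1}(8m)^{-R}\le\frac1{4m}.$$

Summing over $j$ completes the proof. $\square$

### 4.3. The main theorem

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. If $K$ has $m$ simple factors and $\log\kappa\ge Cm^3\log(m+1)$, then*

$$N(K,\kappa)\ge\max\left\{\Big(\frac{c\log\kappa}{m^2}\Big)^m,\ m^m\right\}.$$

*The bound remains true when $F$ is restricted to $C^\infty$ maps.*

**Proof.** For $b\ge m\log(m+1)$, we have $m\log b=m\log m+m\log(b/m)\le2b$. Thus $\log(32mMQ)=O(b)$ and $\log\Lambda=O(mb)$. By (3.1), there is an absolute constant $C_1$ such that

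$$\log\eta^{-(2m+4)}\le C_1m^2b .$$

Take $b=\lfloor\log\kappa/(C_1m^2)\rfloor$. For $C$ large enough, $b\ge m\log(m+1)$ and $b\ge\log\kappa/(2C_1m^2)$.

By Lemma 4.1 and Corollary 3.4, every map (4.1) gives a $C^\infty$ map $F\in\mathcal P(K,\kappa)$. The maps $A,B,T$ do not depend on the keys. So a call to $F$ at $x$ can be answered by one call to $k$ at $Tx$.

Run an algorithm that makes fewer than $Q=b^m$ calls on this random instance, and replace its output $x$ by $Tx$. If it succeeds, then (3.6) and Lemma 4.1(ii) give $|(Tx)_m-\theta_m|\le2$. Because of the final test, $R_m\ge1$.

If the event of Lemma 4.3 also occurs, Lemma 4.2 gives $R_{j-1}\ge bR_j$ successively for $j=m,\dots,1$. Then $R_0\ge b^m$, a contradiction. So the success probability is at most $1/4$ on average over the keys, and hence at most $1/4$ for some fixed instance. It follows that $N(K,\kappa)\ge b^m$. $\square$

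The same bound governs the minimization of the natural residual merit function.

**Corollary 4.5.** *Let $\kappa$ be as in Theorem 4.4 and put $\varepsilon=1/(2\kappa^2)$. Consider the $1$-Lipschitz $C^\infty$ maps $F$ with $\|F(0)\|\le1$ and the uniform Cartesian $P$-property of modulus $1/\kappa$. Finding, with probability at least $1/2$, a point with $\|x-[x-F(x)]_+\|\le\varepsilon$ requires at least $(c\log\kappa/m^2)^m$ local oracle calls in the worst case.*

**Proof.** Divide the maps of Theorem 4.4 by $\kappa$. This does not change their solutions. By Lemma 2.3, a point with residual at most $\varepsilon$ is within $2\kappa\varepsilon=1/\kappa$ of the solution. $\square$

## 5. An upper bound with the same exponent

The upper bound combines two classical tools, block elimination and the method of centres of gravity [6]. We include the error estimates for completeness.

**Theorem 5.1.** *For every $\kappa\ge2$, a deterministic algorithm using only values of $F\in\mathcal P(K,\kappa)$ finds a point within $1/\kappa$ of $x^*$ after at most $\prod_{\nu=1}^m(Cmn_\nu\log\kappa)$ evaluations, where $C$ is absolute.*

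**Proof.** *Elimination.* The $j$th subproblem fixes $x_{>j}=z$ and imposes the complementarity conditions in the blocks $\nu\le j$. Let $x\ne x'$ solve two such subproblems. Then $\langle x_\nu-x'_\nu,F_\nu(x)-F_\nu(x')\rangle\le0$ for $\nu\le j$. So the maximum in (2.1) is attained at some $\nu>j$, and

$$\|x-x'\|\le\kappa\|x_{>j}-x'_{>j}\|. \tag{5.1}$$

Write $X_j(z)\in J$ for the solution, with $X_0$ the identity. Suppose that $X_{j-1}$ exists, fix $z$, and put

$$H(y)=F_j(X_{j-1}(y,z)),\qquad y\in J_j .$$

By the preceding argument, $H$ is strongly monotone with modulus 1 and is $\kappa^2$-Lipschitz. Its complementarity problem over $K_j$ therefore has a unique solution $y^*$ [4], and $X_j(z)=X_{j-1}(y^*,z)$. Thus every $X_j$ exists.

*The procedure.* Put $r_j=(4\kappa)^{m-j+1}$ and $\varepsilon_j=\kappa^{-1}(7\kappa^6)^{j-m}$. We construct a procedure $\mathcal A_j$ that returns a point within $\varepsilon_j$ of $X_j(z)$ whenever $\|z_i\|\le r_i$ for all $i>j$. The procedure $\mathcal A_0$ returns its argument.

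For such $z$, comparison with $x^*$ in (5.1) gives $\|X_j(z)\|\le r_j$. Hence $y^*$ lies in $\mathcal C_1=\{y\in K_j:\|y\|\le r_j\}$, and $\|H\|\le4\kappa^2r_j$ on $\mathcal C_1$. Set

$$\delta=2\kappa\varepsilon_{j-1},\qquad \lambda=\frac{\delta^2}{20\kappa^2r_j^2},\qquad T_j=\lceil3n_j\ln(1/\lambda)\rceil .$$

For $t=1,\dots,T_j$, let $y_t$ be the centroid of $\mathcal C_t$, and compute

$$p_t=\mathcal A_{j-1}(y_t,z),\qquad \tilde H_t=F_j(p_t),\qquad \mathcal C_{t+1}=\{y\in\mathcal C_t:\langle\tilde H_t,y_t-y\rangle\ge0\}.$$

Return the point $p_t$ for which $\|y_t-[y_t-\tilde H_t]_+\|$ is smallest.

*Correctness.* We have $\|\tilde H_t-H(y_t)\|\le\delta/2$ and $\|\tilde H_t\|\le5\kappa^2r_j$. Suppose that $\|y_t-y^*\|\ge\delta$ for every $t$. Strong monotonicity then gives $\langle\tilde H_t,y_t-y^*\rangle\ge\delta^2/2$. So every cut is proper and retains the set $y^*+\lambda(\mathcal C_1-y^*)$. Theorem 2.4 gives $\lambda^{n_j}\le(1-1/e)^{T_j}$, contrary to the choice of $T_j$.

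Thus some $y_t$ is within $\delta$ of $y^*$. By Lemma 2.3 for $H$, the selected $y_t$ has true residual at most $(3+\kappa^2)\delta$. Its distance from $y^*$ is then at most $(1+\kappa^2)(3+\kappa^2)\delta\le3\kappa^4\delta$. By (5.1), the returned point has error at most $\varepsilon_{j-1}+3\kappa^5\delta\le\varepsilon_j$.

*Cost.* We have $T_j=O(mn_j\log\kappa)$, and $\mathcal A_m$ uses at most $\prod_j(2T_j)$ evaluations. $\square$

Theorems 4.4 and 5.1 prove (1.3) and give the following.

**Corollary 5.2.** *For every fixed symmetric cone $K$ with $m$ simple factors, $N(K,\kappa)=\Theta((\log\kappa)^m)$ as $\kappa\to\infty$. Moreover, $N(R^n_+,\kappa)\ge n^n$ for some $\kappa$ with $\log\kappa=O(n^3\log(n+1))$.*

## 6. Explicitly given maps

An oracle lower bound does not exclude algorithms that inspect a program for $F$. Corollary 3.4 also gives a hardness result in that setting.

An instance of *Sink-of-Verifiable-Line* (SVL) consists of a point $v_0\in\{\pm1\}^\ell$, a positive integer $N$ written in binary, and Boolean circuits $S$ and $\mathrm{Ver}$. With $v_i=S^i(v_0)$, it is promised that, for $1\le i\le N$, the circuit $\mathrm{Ver}(v,i)$ accepts exactly when $v=v_i$. The task is to find $v_N$.

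Bitansky, Paneth and Rosen [16] proved that SVL has no probabilistic polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and subexponentially secure injective one-way functions exist. The construction below is a continuous version of the pebbling idea used in Refs. [12,16].

**Theorem 6.1.** *From an SVL instance one can compute in polynomial time an integer $m$, a number $\kappa$ with $\log\kappa=O(m^2\log(m+1))$, and a program for a piecewise affine map $F\in\mathcal P(R^m_+,\kappa)$. The program evaluates $F$ exactly at rational points in polynomial time. From any rational point within $1/\kappa$ of the solution of SCCP$(F)$, one recovers $v_N$ in polynomial time.*

**Proof.** Put $v_i=v_N$ for $i>N$. We can still verify $v_i$, and compute $v_{i+1}$ from $(v_i,i)$. Take the least $r$ with $2^r-1\ge N$, put $m=r\ell$, and write $u=(u^1,\dots,u^r)$ with $u^j\in R^\ell$.

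Starting from $i_r=0$ and $q_r=1$, define for $j=r,\dots,1$

$$w^j=v_{i_j+2^{j-1}},\qquad a_j=\min\Big\{q_j,\ \big[\min_l w^j_lu^j_l\big]_+\Big\},\qquad q_{j-1}=|q_j-2a_j|,$$

$$i_{j-1}=\begin{cases}i_j+2^{j-1}&\text{if }2a_j>q_j,\\ i_j&\text{otherwise.}\end{cases}$$

The quantities $i_j,q_j,w^j$ depend only on $u^{>j}$, and $0\le q_{j-1}\le q_j$. For $j=1,\dots,r$, define

$$k^j(u)=u^j-\big[q_j-8^j|k^{<j}(u)|_\infty\big]_+\,w^j. \tag{6.1}$$

*The map is graded.* For two points $u,u'$, put $d_j=|q_j-q_j'|$ if $i_j=i_j'$, and $d_j=q_j+q_j'$ otherwise. If $i_j\ne i_j'$, then $d_{j-1}\le d_j$. If $i_j=i_j'$, then

$$d_{j-1}=|(q_j-2a_j)-(q_j'-2a_j')|\le3d_j+2|u^j-u'^j|_\infty .$$

Since $d_r=0$, we get $d_j\le3^r|u^{>j}-u'^{>j}|_\infty$. For all $p,p'\ge0$,

$$\big|[q_j-p]_+w^j-[q_j'-p']_+w'^j\big|_\infty\le d_j+|p-p'| .$$

Hence $k$ is $8^r$-graded when the coordinates are listed block by block. In particular it is continuous, and by its definition it is piecewise affine.

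*Its zero.* Choose $u^j=w^j$ successively for $j=r,\dots,1$. Then every $q_j$ equals 1, the index increases at every level, and $k(u)=0$. This zero $u^*$ has entries $\pm1$, and its first block is $v_{2^r-1}=v_N$.

*Evaluation.* First treat $j=r,\dots,1$. If $u^j$ has no zero entry and its sign vector is verified to be $v_{i_j+2^{j-1}}$, then $w^j$ is known and $a_j$ can be computed. Otherwise $a_j=0$. Thus all $i_j$ and $q_j$ are computable. The index increases only when $w^j$ is known, so $v_{i_0}$ is known as well.

Next compute (6.1) for $j=1,\dots,r$. The only difficulty arises when $w^j$ is unknown and its coefficient is positive. In that case

$$a_j=0,\qquad i_{j-1}=i_j,\qquad q_{j-1}=q_j>0,\qquad |k^{<j}|_\infty<8^{-j}q_j .$$

For $l<j$, equation (6.1) then gives $a_l\ge q_l-2\cdot8^{l-j}q_j$. Hence

$$q_{l-1}\ge2a_l-q_l\ge q_l-4\cdot8^{l-j}q_j .$$

By downward induction on $l$, we get $2a_l-q_l\ge(1-4/7)q_j>0$ for every $l<j$. So the index increases at all these levels, and $i_0=i_j+2^{j-1}-1$. Therefore $w^j=v_{i_0+1}$, which is obtained from the known point $v_{i_0}$ in one step. Thus $k$ can be evaluated in polynomial time.

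Finally, apply Corollary 3.4 with $\Lambda=8^r$ and $\kappa=\eta^{-(2m+4)}$. By (3.6), if $x$ is within $1/\kappa$ of the solution, then the sign vector of the first block of $Tx$ is $v_N$. $\square$

Consequently, under the assumptions quoted from Ref. [16], no probabilistic algorithm solves all explicitly given uniform $P$-function complementarity problems to accuracy $1/\kappa$ in time polynomial in the input length and $\log\kappa$.

## 7. Final remarks

Under the uniform Cartesian $P$-property, each simple factor of the cone multiplies the worst-case cost by a factor of order $\log\kappa$. Smoothness, generalized derivatives and randomization do not change this exponent.

The results have three limits. First, the hard instances have condition numbers of polynomial bit length, and Theorem 4.4 says nothing when $\kappa$ itself is polynomial in $m$. Second, the hard maps are nonlinear, so nothing follows for the $P$-matrix linear complementarity problem. Third, the upper bound is proved only when $g$ is the identity, and the dependence of $N(K,\kappa)$ on the block dimensions $n_\nu$ is not determined.
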